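\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Blocking Asymptotics in Loss Networks\\
with Subexponential Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss system rejects every request that asks for more capacity than is free.
Suppose that arrivals form a renewal process, holding times are i.i.d.\ with
finite mean, demands are i.i.d.\ and subexponential, and the three sequences are
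independent. Lu and Radovanovi\'c showed that the stationary blocking probability
of a pool of capacity $C$ is then asymptotic to the probability that one demand
exceeds $C$. Their proof uses the asymptotics of $n$-fold convolutions, Kesten's
lemma, and exponential moments for the infinite-server queue. We give a short
proof that needs none of these. It derives one linear inequality from the
definition of subexponentiality for two summands and from the finite mean number
of active requests. The proof gives an explicit error bound and covers advance
reservations with independent lead times of finite mean. For networks, under the
tail assumptions of Lu and Radovanovi\'c, it gives their formula up to a remainder
due to resources that have no tail-dominant demand. An example shows that this
remainder cannot always be omitted.

\medskip
\noindent{\bf Keywords:} loss networks; subexponential distributions; blocking
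probability.
\end{abstract}

\section{Introduction}

Communication links, rental fleets and pools of skilled workers all lend a finite
capacity to a stream of requests. A request that fits into the free capacity keeps
its share for a random holding time and then returns it. A request that does not
fit is lost. Such a system is called a \emph{loss network}, and its basic measure
of performance is the blocking probability, the long-run fraction of requests that
are lost.

The classical theory treats Poisson arrivals and fixed demands. The formula of
Erlang \cite{ERL17} gives the blocking probability of a single pool, and
Sevastyanov \cite{SEV57} proved that it depends on the holding times only through
their mean. Networks have a similar formula, but evaluating it is
$\sharp P$-complete \cite{LOU94}, and much work has gone into approximations (see
\cite{KEL91}).

Lu and Radovanovi\'c \cite{LR07} considered renewal arrivals and i.i.d.\
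subexponential demands with finite mean, together with independent i.i.d.\ holding
times with finite mean. Their main theorem says that the blocking probability of a
pool of capacity $C$ is asymptotic to $\Pr[B>C]$, where $B$ is a typical demand.
They bound the occupied capacity by the load of an infinite-server system and
condition on the number $N$ of requests in that system. Three results are then
invoked: the asymptotics of the sum of $n$ subexponential variables for each fixed
$n$ \cite{EMG80}, Kesten's bound on such sums uniformly in $n$ \cite{ATN72}, and
the finiteness of the generating function of $N$ \cite{TAK80,LKT90}. Dominated
convergence joins the three. This is the standard treatment of a random sum (see
\cite{FKZ13}), and we know of no other proof of the theorem.

In this paper we keep the infinite-server comparison of \cite{LR07} and replace
everything that follows it. Suppose that a new demand is at most $C$ but overflows
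the pool. Add the active demands to it, oldest first, and stop at the one that
takes the total above $C$. Consider the room left by the requests older than this
one. Either each of the two demands fits into that room while their sum does not,
which is rare by the definition of subexponentiality, or the earlier demand
overflows by itself, which is the original event at an earlier arrival. When only
new demands above a fixed high level are counted, the second case comes with a
small coefficient. The probability $q$ of interest therefore satisfies
\[
q\le \tfrac12\,q+o(\Pr[B>C]).
\]
The argument handles only two demands at a time, and the only moment of $N$ that
it uses is the mean. It does not require $\E B<\infty$.

Several of the ingredients have relatives in the literature. Fixing a level beyond
which the two-fold convolution is under control is also the first step in the proof
of Kesten's lemma. Bounds on the relative error for geometric sums were obtained
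from recursive inequalities by Kalashnikov and Tsitsiashvili \cite{KAT99} and by
Richards \cite{RIC09}, using test functions. Grey \cite{GRE94} conditioned a
heavy-tailed variable to be large in order to close an inequality for random
difference equations. Our way of using the renewal property, in which a small first
moment lets a quantity bound itself, resembles Khas'minskii's lemma \cite{KHA59}.

Section~\ref{sec:model} describes the model with one resource. The main theorem is
proved in Subsection~\ref{sec:single} and extended to advance reservations in
Subsection~\ref{sec:advance}. Section~\ref{sec:network} deduces the network result.
There we must amend Theorem~2 of \cite{LR07}, which is false as printed when a
resource without tail-dominant demands is allowed to grow much more slowly than the
others. Section~\ref{sec:examples} contains the counterexample and an example on
the size of the error, and Section~\ref{sec:concl} concludes. The stationary regime
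is constructed in the Appendix.

\section{Systems with a single resource pool}
\label{sec:model}

Request $n\in\mathbb{Z}$ arrives at time $\tau_n$, where $\tau_0=0$ and the gaps
$\tau_{n+1}-\tau_n\ge0$ are i.i.d.\ with finite positive mean. Simultaneous
requests are handled in the order of their indices. Request $n$ has demand
$B_n\ge0$ and holding time $\theta_n\ge0$. The sequences $\{B_n\}$ and
$\{\theta_n\}$ are i.i.d., independent of each other and of the arrivals, and
$\E\theta_0<\infty$. We write $F$ for the distribution function of a demand,
$\Fb=1-F$ for its tail, and $B,B'$ for two independent demands.

The pool has capacity $C$. Let $Q_n$ be the total demand of the accepted requests
$i<n$ with $\tau_i+\theta_i>\tau_n$. Request $n$ is accepted if $Q_n+B_n\le C$ and
is lost otherwise. If $\Fb(C)>0$, the system has a unique stationary regime (see
the Appendix). We work in that regime, so the blocking probability is
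$\Pr[Q_0+B_0>C]$.

\begin{definition}
A distribution $F$ on $[0,\infty)$ is \emph{subexponential}, written $F\in\cS$, if
$\Fb(x)>0$ for all $x$ and $\Pr[B+B'>x]\sim2\Fb(x)$ as $x\to\infty$.
\end{definition}

As usual, $f\sim g$ means $f/g\to1$. Put
\[
d(x)=\Pr[B\le x,\ B'\le x,\ B+B'>x].
\]
Since $\Pr[B+B'>x]=2\Fb(x)-\Fb(x)^2+d(x)$, the definition says exactly that
$d(x)=o(\Fb(x))$. The set of $x$ with $\Fb(x)\le2\Fb(C)$ moves off to infinity as
$C\to\infty$, so for $F\in\cS$ we also have
\begin{equation}
\label{eq:r}
r(C):=\sup\{d(x):\ \Fb(x)\le2\Fb(C)\}=o(\Fb(C)).
\end{equation}

For $i<0$ let $I_i=\one\{\tau_i+\theta_i>0\}$. The elementary renewal theorem gives
$U(t):=\sum_{i<0}\Pr[-\tau_i<t]=O(1+t)$, and hence
\begin{equation}
\label{eq:m}
m:=\sum_{i<0}\E I_i=\E U(\theta_0)<\infty.
\end{equation}
In particular, almost surely only finitely many $I_i$ are nonzero.

Following \cite{LR07}, we compare $Q_n$ with the load of a system that accepts
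every demand of size at most $C$:
\begin{equation}
\label{eq:W}
W_n=\sum_{i<n}B_i\,\one\{B_i\le C,\ \tau_i+\theta_i>\tau_n\}\ \ge\ Q_n.
\end{equation}
The variable $W_n$ depends only on the demands and holding times of the requests
before $n$ and on the gaps before $\tau_n$. Its law does not depend on $n$.

\subsection{Blocking probability for a single pool}
\label{sec:single}

The next statement contains Theorem~1 of \cite{LR07}.

\begin{theorem}
\label{th:1}
In the model above, if $F\in\cS$, then
\[
\Pr[Q_0+B_0>C]\sim\Pr[W_0+B_0>C]\sim\Pr[B>C]\quad\text{as }C\to\infty.
\]
\end{theorem}

\begin{proof}
Since $0\le Q_0\le W_0$, it suffices to show that
$\Pr[B_0\le C<B_0+W_0]=o(\Fb(C))$. Fix $\epsilon>0$ with $6m\epsilon\le1$. Then fix
$a>0$ such that $\Fb(a)\le\epsilon$ and $d(x)\le\epsilon\Fb(x)$ for all $x\ge a$.
Take $C$ so large that $\Pr[a<B\le C]>0$, and define
\[
v(y)=\Pr[\max(a,y)<B\le C],\qquad
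q=\Pr[a<B_0\le C<B_0+W_0]=\E\,v(C-W_0).
\]

We first estimate a probability involving two demands. For every real $y\le C$,
\begin{equation}
\label{eq:two}
h(y):=\Pr[a<B\le y<B+B',\ B'\le C]\ \le\ 3\epsilon\,v(y)+r(C).
\end{equation}
Indeed, $h(y)=0$ for $y\le a$. For $a<y\le C$ we have $v(y)=\Fb(y)-\Fb(C)$, and
separating the cases $B'>y$ and $B'\le y$ gives $h(y)\le\Fb(a)v(y)+d(y)$. If
$\Fb(y)\le2\Fb(C)$, then $d(y)\le r(C)$. Otherwise $\Fb(y)\le2v(y)$, so that
$d(y)\le2\epsilon v(y)$. This proves \eqref{eq:two}.

Next, we add up $W_0$ starting from the oldest request. For $i\le0$ let
\[
R_i=\sum_{j<i}B_j\one\{B_j\le C\}I_j .
\]
Then $R_0=W_0$, and $R_i=0$ for all sufficiently negative $i$. Also $R_i\le W_i$,
because $\tau_i\le0$. On the event that defines $q$, there is thus an index $i<0$
with $B_0+R_i\le C<B_0+R_{i+1}$. For this index,
\[
I_i=1,\qquad a<B_0\le C-R_i<B_0+B_i,\qquad B_i\le C.
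\]
The pair $(B_0,B_i)$ is independent of $(I_i,R_i)$. By the union bound,
\eqref{eq:two} and the fact that $v$ is nonincreasing,
\begin{equation}
\label{eq:key}
q\le\sum_{i<0}\E\bigl[I_i\,h(C-R_i)\bigr]
\le\sum_{i<0}\E\bigl[I_i\,\bigl(3\epsilon\,v(C-W_i)+r(C)\bigr)\bigr]
=m\bigl(3\epsilon q+r(C)\bigr).
\end{equation}
The equality holds because $I_i$ depends only on $\theta_i$ and the gaps after
$\tau_i$, and so is independent of $W_i$. As $3m\epsilon\le\frac12$, we get
$q\le2m\,r(C)$.

It remains to account for $B_0\le a$. By independence,
$\Pr[B_0\le a,\ B_0+W_0>C]\le F(a)\Pr[W_0>C-a]$, while
$q\ge\Pr[a<B\le C]\,\Pr[W_0>C-a]$. Therefore
\begin{equation}
\label{eq:bound}
\Pr[B_0\le C<B_0+W_0]\le q+\frac{F(a)\,q}{\Pr[a<B\le C]}
\le\frac{2m\,r(C)}{\Pr[a<B\le C]},
\end{equation}
and the right-hand side is $o(\Fb(C))$ by \eqref{eq:r}.
\end{proof}

\noindent{\bf Remark:} (i) The arrivals and holding times enter \eqref{eq:bound}
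only through $m$. For a fixed $F\in\cS$, the convergence in Theorem~\ref{th:1} is
therefore uniform over all models in which $m$ stays below a given constant.

(ii) The function $d$ also bounds the error from below. If $I_{-1}=1$ and the
demands $B_{-1},B_0$ are each at most $C$ but have a sum above $C$, then one of
these two requests is lost although its demand is at most $C$. By stationarity,
\begin{equation}
\label{eq:lower}
\Pr[Q_0+B_0>C]-\Fb(C)\ \ge\ \tfrac12\,\Pr[I_{-1}=1]\,d(C).
\end{equation}
Hence, when $\Pr[I_{-1}=1]>0$ and the demands are unbounded, the blocking
probability is asymptotic to $\Fb(C)$ only if $F\in\cS$.

\subsection{Reservations made in advance}
\label{sec:advance}

Now let request $n$ ask for $B_n$ units during the interval
$(\tau_n+D_n,\tau_n+D_n+\theta_n)$. The lead times $D_n\ge0$ are i.i.d., have
finite mean, and are independent of all other variables. The request is lost if
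$B_n>C$, or if earlier accepted requests have booked more than $C-B_n$ units at
some point of its interval.

The reduction in \cite{LR07} applies. An earlier accepted request $i$ whose booking
meets this interval satisfies $B_i\le C$ and $\tau_i+D_i+\theta_i>\tau_n$. So the
loss of request $n$ implies $W_n+B_n>C$, where $W_n$ is formed with the holding
times $D_i+\theta_i$. The blocking probability thus lies between $\Fb(C)$ and
$\Pr[W_0+B_0>C]$, and Theorem~\ref{th:1} gives the following.

\begin{corollary}
If $F\in\cS$, the stationary blocking probability of this reservation system is
asymptotic to $\Pr[B>C]$ as $C\to\infty$.
\end{corollary}

\section{Requests for several resource types (the network case)}
\label{sec:network}

Consider $K$ resources with capacities $C_1,\dots,C_K$, and the same renewal
arrivals. Request $n$ has a type $J_n\in\{1,\dots,M\}$, with $\Pr[J_n=l]=p_l>0$,
and demands $B_n^{(1)},\dots,B_n^{(K)}\ge0$. Given $J_n=l$, the demands are
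independent and $B_n^{(k)}$ has distribution $F_{l,k}$. The holding time is
$\theta_n^{(J_n)}$, where the vector $(\theta_n^{(1)},\dots,\theta_n^{(M)})$ has
finite means and is independent of the type and the demands. These data are
i.i.d.\ over $n$ and independent of the arrivals.

A request is accepted if all of its demands fit. If $Q_n^{(k)}$ is the amount of
resource $k$ that request $n$ finds occupied, the stationary blocking probability
is
\[
P_{\rm loss}=\Pr\Bigl[\,\bigcup_{k=1}^K\{Q_0^{(k)}+B_0^{(k)}>C_k\}\Bigr].
\]
All limits involving the capacities are taken as $\min_kC_k\to\infty$. We impose
the tail conditions of \cite{LR07}.

\medskip
\noindent{\bf Assumptions:} For each resource $k$, the types are partitioned into
sets $\cH_k$ and $\cL_k$ with the following properties.
\begin{itemize}
\item The set $\cK=\{k:\cH_k\ne\emptyset\}$ is not empty.
\item For each $k\in\cK$ there is $F_k\in\cS$ such that
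$\Fb_{l,k}(x)\sim c_{l,k}\Fb_k(x)$, with $0<c_{l,k}<\infty$, for all $l\in\cH_k$.
\item There is a subexponential variable $L$ such that $\Fb_{l,k}(x)\le\Pr[L>x]$
for all $x>0$, all $k$ and all $l\in\cL_k$, and $\Pr[L>x]=o(\Fb_k(x))$ for all
$k\in\cK$.
\end{itemize}

\noindent{\bf Remark:} For $k\in\cK$, averaging over the type gives
\begin{equation}
\label{eq:mix}
\Pr[B_0^{(k)}>x]\sim c_k\Fb_k(x),\qquad c_k:=\sum_{l\in\cH_k}p_lc_{l,k}>0.
\end{equation}
For $k\notin\cK$, the demand $B_0^{(k)}$ is stochastically smaller than $L$.

\medskip
To apply Theorem~\ref{th:1} we need the classical fact that $\cS$ is closed under
tail equivalence (see \cite{FKZ13}). We include the standard proof.

\begin{lemma}
\label{lem:tail}
If $F\in\cS$, and $G$ is a distribution on $[0,\infty)$ with
$\bar G(x)\sim c\Fb(x)$ for some $0<c<\infty$, then $G\in\cS$.
\end{lemma}

\begin{proof}
Let $X,X'$ be independent with law $G$, and fix $t>0$. From
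$d(x)\ge\Pr[x-t<B\le x]\Pr[t<B\le x]$ we get $\Fb(x-t)\sim\Fb(x)$, and hence
$\Pr[x-t<X\le x]=o(\Fb(x))$. Choose $\kappa$ with $\bar G\le\kappa\Fb$ everywhere.
Replacing $X$ by $B$ and then $X'$ by $B'$, each time conditioning on the other
variable, we obtain
\[
\Pr[X>t,\,X'>t,\,X+X'>x]\le\kappa^2\Pr[B>t,\,B'>t,\,B+B'>x]
\le\kappa^2\bigl(d(x)+2\Fb(t)\Fb(x)\bigr).
\]
The probability $\Pr[X\le x,\,X'\le x,\,X+X'>x]$ is at most the left-hand side plus
$2\Pr[x-t<X\le x]$. Divide by $\Fb(x)$, let $x\to\infty$, and then let
$t\to\infty$.
\end{proof}

We begin with the lower bound. Put
\[
A=\sum_{k\in\cK}c_k\Fb_k(C_k),\qquad E_k=\{B_0^{(k)}>C_k\}.
\]
For distinct $j,k\in\cK$, conditional independence gives
$\Pr[E_j\cap E_k]\le\Pr[E_k]\max_l\Fb_{l,j}(C_j)=o(A)$. Bonferroni's inequality and
\eqref{eq:mix} then yield
$P_{\rm loss}\ge\Pr[\bigcup_{k\in\cK}E_k]=(1+o(1))A$.

For the upper bound we treat each resource separately. The variables
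$\theta_n^*=\max_l\theta_n^{(l)}$ have finite mean, dominate the holding times, and
are independent of the demands. Let $m^*$ be the constant \eqref{eq:m} for these
variables.

If $k\in\cK$, then $Q_0^{(k)}$ is at most the load \eqref{eq:W} formed from
$B_n^{(k)}$, $\theta_n^*$ and $C_k$. By \eqref{eq:mix}, Lemma~\ref{lem:tail} and
Theorem~\ref{th:1},
\[
\Pr[Q_0^{(k)}+B_0^{(k)}>C_k]\le(1+o(1))\,c_k\Fb_k(C_k).
\]

If $k\notin\cK$, couple the demands with i.i.d.\ copies $L_n\ge B_n^{(k)}$ of $L$,
independent of the arrivals and of $\{\theta_n^*\}$. The probability that
$L_i>C_k$ for some $i<0$ with $\tau_i+\theta_i^*>0$ is at most $m^*\Pr[L>C_k]$.
Outside this event, $Q_0^{(k)}$ is at most the load \eqref{eq:W} formed from $L_n$,
$\theta_n^*$ and $C_k$. By Theorem~\ref{th:1},
\[
\Pr[Q_0^{(k)}+B_0^{(k)}>C_k]\le(m^*+1+o(1))\Pr[L>C_k].
\]
Summing over $k$, we have proved the following theorem.

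\begin{theorem}
\label{th:2}
For the network model of this section, under the Assumptions, as
$\min_kC_k\to\infty$,
\[
P_{\rm loss}=(1+o(1))\sum_{k\in\cK}\sum_{l\in\cH_k}p_lc_{l,k}\Fb_k(C_k)
+O\Bigl(\sum_{k\notin\cK}\Pr[L>C_k]\Bigr).
\]
In particular, $P_{\rm loss}\sim A$ whenever $\sum_{k\notin\cK}\Pr[L>C_k]=o(A)$.
\end{theorem}

The last condition is empty if every $\cH_k$ is nonempty. By the third assumption,
it also holds if some resource in $\cK$ has the smallest capacity, for instance if
all capacities are equal. Theorem~2 of \cite{LR07} asserts $P_{\rm loss}\sim A$
without such a condition. Example~2 below shows that one is needed.

\section{Examples}
\label{sec:examples}

The first example tests the error bound \eqref{eq:bound}, and the second concerns
the remainder in Theorem~\ref{th:2}.

\medskip
\noindent{\bf Example 1} Take a single pool with $\Pr[I_{-1}=1]>0$, and let
$\Fb(x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$. Separate the case in which both
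demands exceed $x/2$ from the case in which one of them does not. For $x\ge2$, the
mean value theorem gives
\[
d(x)\le(x/2)^{-2\alpha}+2\alpha(x/2)^{-\alpha-1}\,\E B=O(x^{-\alpha-1}).
\]
Since $\Fb(x)\le2\Fb(C)$ implies $x\ge2^{-1/\alpha}C$, we have
$r(C)=O(C^{-\alpha-1})$. In the other direction, $B'\ge1$ gives
$d(C)\ge\Pr[C-1<B\le C]F(C)\ge\alpha C^{-\alpha-1}F(C)$ for $C\ge2$. By
\eqref{eq:bound} and \eqref{eq:lower}, the relative error of the approximation
$\Pr[B>C]$ is of exact order $1/C$.

\medskip
\noindent{\bf Example 2} Take two resources and one request type, with independent
demands whose tails are $x^{-2}$ and $x^{-3}$ for $x\ge1$. The Assumptions hold
with $\cH_1=\{1\}$, $\cH_2=\emptyset$, $\Fb_1(x)=x^{-2}$ and $L$ distributed as the
second demand. Let $C_1=t^2$ and $C_2=t$, with $t\to\infty$. Then $A=t^{-4}$,
whereas $P_{\rm loss}\ge\Pr[B_0^{(2)}>t]=t^{-3}$. Thus $P_{\rm loss}/A\to\infty$.

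\section{Concluding remarks}
\label{sec:concl}

The blocking asymptotics for a single pool follow from the two-demand estimate
\eqref{eq:two} and the linear inequality \eqref{eq:key}. Subexponentiality is used
only in the form $d(x)=o(\Fb(x))$. The renewal assumption is used to make $m$
finite, and to make the load seen by a request independent of whether that request
is still active at a later arrival. The results for reservations and for networks
need no further estimates of random sums, since both follow by applying
Theorem~\ref{th:1} to a dominating load.

\section*{Appendix}

We construct the stationary regime, assuming only $\Fb(C)>0$ for the demands. In
\cite{LR07} this is done through Sevastyanov's ergodic theorem. The argument below
is an instance of Borovkov's method of renovating events \cite{BOR84}.

Call an index $n$ \emph{clearing} if $B_i>C$ for every $i<n$ with
$\tau_i+\theta_i>\tau_n$. The count $N=\sum_{i<0}I_i$ is finite and independent of
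the demands, so the index $0$ is clearing with probability $\E[\Fb(C)^N]>0$. The
input sequence $(\tau_{n+1}-\tau_n,B_n,\theta_n)$ is i.i.d. By the ergodic theorem,
the clearing indices are therefore almost surely unbounded in both directions.

A demand above $C$ is never accepted, so a request with a clearing index finds the
system empty, whatever the earlier decisions were. Define the state at arrival $n$
by running the system from empty at the last clearing index not exceeding $n$.
These states obey the dynamics, and they are the only sequence indexed by
$\mathbb{Z}$ that does. As a shift-covariant function of the input, this sequence
is stationary and ergodic.

Now start the system at time $0$ with any finite set of requests having finite
residual holding times. It is empty at the first clearing index after these
requests have left, and it coincides with the stationary system from then on. The
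law of its state thus converges in total variation to the stationary law, which is
therefore unique.

For advance reservations, replace $\theta_i$ by $D_i+\theta_i$ in the definition of
a clearing index. For networks, replace $\theta_i$ by $\theta_i^*$, and replace
$B_i>C$ by $B_i^{(k)}>C_k$ for one fixed $k\in\cK$. The rest of the argument is
unchanged.

\end{document}
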